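# The Nyquist Rate of an Inner Batch: Exact Limits of Debiasing in Conditional Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic extrapolation lowers the bias of gradient estimates in conditional stochastic optimization (CSO). We ask how much bias *any* method can remove with $m$ inner samples, if all that is known about the noise is a bound $\sigma^2$ on its variance. The answer is a sampling theorem. For every bounded continuous function of a scalar mean, the least possible bias is, up to an exponentially small term, its distance from the functions with no frequency above $(1\pm o(1))m/\sigma$. We also find how this cutoff falls under an exponential budget on the estimator's second moment. As a consequence, bias $O(m^{-k})$ needs $k$ derivatives and two moments, where extrapolation uses $2k$ of each, and we obtain the exact constant in the best accuracy attainable in CSO. For losses analytic in a strip of half-width $R$, such as the logistic and log-cosh losses, the inner batch needed for an $\varepsilon$-stationary point has a sharp threshold at $\log(1/\varepsilon)/\operatorname{arcsinh}(R/\sigma)$.

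## 1 Introduction

The CSO problem of Hu et al. [2020] is

$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_\xi\big[f_\xi(\mathbb E_{\eta|\xi}[g_\eta(x;\xi)])\big],\tag{CSO}$$

where $f_\xi:\mathbb R^p\to\mathbb R$ and $g_\eta:\mathbb R^d\to\mathbb R^p$. We call a draw of $\xi$ a *context*. To estimate $\nabla F$, one must estimate $q(\mathbb E\delta)$ from $m$ samples of $\delta=g_\eta(x;\xi)$, where $q=\nabla f_\xi$. The bias of this step survives averaging over contexts, so it determines how large $m$ must be.

He and Kasiviswanathan [2023] introduced *$k$th-order extrapolation operators* for this task. These have bias $O(m^{-k})$ when $q$ has $2k$ bounded derivatives and $\delta$ has $2k$ bounded moments. With $k=2$, they reach an $\varepsilon$-stationary point using inner batches of size $O(\varepsilon^{-1/2})$ and $O(\varepsilon^{-3.5})$ samples in total. Each higher order removes more bias and assumes more. We ask where this process ends: *which part of $q$ can be debiased with $m$ samples, and which part cannot?*

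When $\delta$ is a coin, meaning that it takes two known values, the question is classical. The expectation of any estimator is then a polynomial of degree at most $m$ in $\mathbb E\delta$. Noise with a known range can be rounded to a coin, but the resulting bounds scale with that range. The basic noise assumption in CSO bounds only the variance, and leaves the location, support and tails unknown. We show that this much larger family is asymptotically no harder than coins.

**Our Contributions.**

**(a)** A batch of $m$ samples has a cutoff frequency $m/\sigma$. Lower frequencies of $q$ can be debiased with exponentially small error, and higher ones cannot be debiased (Theorem 1). This holds for each bounded continuous $q$ individually. The theorem also gives the cutoff under every exponential second-moment budget.

**(b)** We obtain the exact leading constant of the least bias for each order of smoothness, and its exact exponent for analytic functions (Table 1).

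**(c)** For CSO with a scalar inner function, we find the best attainable stationarity, including its constant, with $m$ samples from each of $e^{\Omega(m)}$ contexts (Theorem 3). For analytic losses and any fixed $p$, polynomially many contexts suffice just above a sharp logarithmic threshold for $m$. Just below it, no number of contexts suffices (Theorem 4).

| Regularity of $q$ | Extrapolation bounds | Least bias, variance bound only |
|---|---|---|
| $\lvert q'\rvert\le1$ | $O(m^{-1/2})$ | $\sim\frac\pi2\,\sigma/m$ |
| $\lvert q''\rvert\le1$ | $O(m^{-1})$ | $\sim\frac{\pi^2}8(\sigma/m)^2$ |
| $\lvert q^{(4)}\rvert\le1$ | $O(m^{-2})$, four moments | $\sim\frac{5\pi^4}{384}(\sigma/m)^4$ |
| analytic for $\lvert\operatorname{Im}z\rvert<R$ | $O(m^{-k})$, $2k$ moments | $e^{-m\operatorname{arcsinh}(R/\sigma)+o(m)}$ |

*Table 1: Worst-case bias from $m$ samples. The middle column follows He and Kasiviswanathan [2023]. The operators attaining the last column may have variance exponential in $m$.*

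The upper bounds treat the unknown distribution itself as a complex variable. An estimator corresponds to a polynomial in that variable. The main step is an inequality (Lemma 1) that controls the imaginary part of the mean of a complex distribution through its variance.

Further related work is discussed in Appendix A.

**Notation.** We write $\mu=\mathbb E\delta$ and drop $\xi$ from $g_\eta$. Unmarked vector norms are Euclidean. The *tube of radius $R$* is $\{z\in\mathbb C^p:\|\operatorname{Im}z\|<R\}$. The condition $|q^{(k)}|\le a$ means that $q^{(k-1)}$ is $a$-Lipschitz. The positive constants $C,c_0$ do not depend on $m$ and may change between lines.

**Definition 1 ($\varepsilon$-stationary point).** A random point $\hat x$ is $\varepsilon$-stationary if $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$.

## 2 Band-Limited Approximation as the Limit of Bias Correction

This section studies a single context. Its proofs are in Appendix B. The goal is to

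> find the least bias with which $q(\mathbb E\delta)$ can be estimated from $m$ samples of variance at most $\sigma^2$.

**Definition 2 (Least bias).** Let $\mathcal P_\sigma$ be the set of laws on $\mathbb R^p$ with $\mathbb E\|\delta-\mu\|^2\le\sigma^2$. An *operator* is a statistic $T(\delta_1,\dots,\delta_m)$ of i.i.d. samples that is integrable under all these laws. It may depend on $q$ and $\sigma$. Put

$$B_m(q,V)=\inf_T\ \sup_{\mathcal P_\sigma}|\mathbb ET-q(\mu)|,$$

where the infimum is over operators with $\sup_{\mathcal P_\sigma}\mathbb ET^2\le V$. Write $B_m(q)=B_m(q,\infty)$.

Randomized operators give the same values, because their randomness can be averaged out.

**Definition 3 (Distance from a band).** For $q:\mathbb R\to\mathbb R$, let $A_\omega(q)$ be the infimum of $\sup_{\mathbb R}|q-b|$ over real entire functions $b$ of exponential type at most $\omega$. For bounded $b$, this means that the spectrum of $b$ lies in $[-\omega,\omega]$.

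The price of a frequency is described by the function

$$H(s)=(1+s)\log(1+s)+(1-s)\log(1-s),$$

which increases from $H(0)=0$ to $H(1)=\log4$.

**Theorem 1 (Cutoff frequency).** *Let $p=1$ and $0<\gamma<s\le1$. There are $C,c_0>0$, depending only on $s$ and $\gamma$, such that for all $m$, all $\sigma>0$ and all continuous $q$ with $|q|\le1$,*

$$A_{(s+\gamma)m/\sigma}(q)-Ce^{-c_0m}\ \le\ B_m\big(q,e^{mH(s)}\big)\ \le\ A_{(s-\gamma)m/\sigma}(q)+Ce^{-c_0m}.$$

*For $s=1$, the same bounds hold for $B_m(q)$. The lower bounds hold even if the noise is known to be supported on $\{c-\sigma,c+\sigma\}$, for a suitable $c$.*

For example, take $q(y)=\cos(\lambda my/\sigma)$ with $\lambda>0$. Then $B_m(q)\to0$ exponentially fast if $\lambda<1$. If $\lambda>1$, then $B_m(q)\to1$, which is the bias of always answering zero. Allowing a second moment above $4^m$ does not move the cutoff.

Define the Favard constants

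$$K_k=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(k+1)}}{(2j+1)^{k+1}}.$$

In particular, $K_1=\pi/2$, $K_2=\pi^2/8$ and $K_4=5\pi^4/384$.

**Corollary 1 (Optimal $k$th-order guarantee).** *For $p=1$, $k\ge1$ and $a_k>0$,*

$$\sup\{B_m(q):|q|\le1,\ |q^{(k)}|\le a_k\}=(K_k+o(1))\,a_k(\sigma/m)^k.$$

*For $q(y)=\max\{y,0\}$, one has $B_m(q)=(0.1400\ldots+o(1))\,\sigma/m$.*

For analytic $q$, the additive terms in Theorem 1 matter. The next result identifies the exponent.

**Theorem 2 (Analytic guarantee).** *Let $p\ge1$ and $\tau_*=\operatorname{arcsinh}(R/\sigma)$. Suppose $q$ is real on $\mathbb R^p$, holomorphic on the tube of radius $R$, and bounded on each smaller tube. For every $\gamma>0$ there is $C$, depending on $q$ only through these bounds, such that*

$$B_m(q,Ce^{Cm})\le Ce^{-(\tau_*-\gamma)m}.$$

*Conversely, $q(y)=\tanh(\pi y_1/(2R))$ satisfies $B_m(q)\ge c_0e^{-\tau_*m}$.*

**The Operator.** Both upper bounds use Algorithm 1, stated for $\sigma=1$. For a multi-index $\alpha$, write $q_\alpha=\partial^\alpha q/\alpha!$. In Theorem 1, the algorithm is applied to a band-limited approximation of $q$.

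> **Algorithm 1.** *Input:* an order $J$, a mesh $h$, and a clipping level $L\in h\mathbb N$. Steps 1, 2 and 4 use disjoint samples.
>
> 1. Let $c$ be the coordinatewise median of $4J-1$ samples, rounded to the nearest point of $\mathbb Z^p$.
> 2. Clip $m_0=m-5J$ samples to the box $c+[-L,L]^p$. Round each coordinate at random, without bias, to an adjacent point of the grid $c+h\mathbb Z^p$. Let $\nu$ be the mean of a rounded sample given $c$.
> 3. For each $|\alpha|<J$, compute from the rounded samples the estimate $S_\alpha$ of $q_\alpha(\nu)$ given by Lemma 2.
> 4. Take $J$ more samples and form their excesses $\delta-\operatorname{clip}(\delta)$. Let $\Pi_\alpha$ be a product of coordinates of $|\alpha|$ distinct excesses, using coordinate $l$ exactly $\alpha_l$ times.
> 5. *Output* $T=\sum_{|\alpha|<J}S_\alpha\Pi_\alpha$.

Steps 1 and 4 handle the unknown location and heavy tails with an arbitrarily small fraction of the batch. They require $L\gg\sigma$. The difficulty is therefore to make the error of Step 3 decay at a rate set by $\sigma$ rather than $L$.

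## 3 Applying Optimal Bias Correction in the CSO Problem

We work under the usual assumptions. The proofs are in Appendix C.

**Assumption 1 (Initial gap and variance).** $F(0)-\inf F\le\Delta$. For all $x$ and $\xi$, the conditional law of $g_\eta(x)$ belongs to $\mathcal P_\sigma$.

**Assumption 2 (Lipschitz continuity and smoothness).** Each $f_\xi$ is $C_f$-Lipschitz and $L_f$-smooth. Each $g_\eta$ is $C_g$-Lipschitz and $L_g$-smooth.

All these constants are fixed and positive. An *$(m,n)$-algorithm* draws at most $n$ contexts. For each draw, it sees the whole function $f_\xi$ and at most $m$ sampled functions $g_\eta$, and nothing else about $\xi$. Computation and reuse of samples are unrestricted.

Our algorithms use the gradient estimate

$$G(x)=\nabla g_{\eta_m}(x)^\top\,T_\xi\big(g_{\eta_1}(x),\dots,g_{\eta_{m-1}}(x)\big),\tag{1}$$

where $T_\xi$ applies an operator to each coordinate of $\nabla f_\xi$.

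**Theorem 3 (Best attainable stationarity).** *Let $p=1$ and $k\ge2$. Consider the problems that satisfy Assumptions 1 and 2 and $|f_\xi^{(k+1)}|\le a_k$. Let $\varepsilon^*(m,n)$ be the infimum of the $\varepsilon$ for which some $(m,n)$-algorithm returns an $\varepsilon$-stationary point on all of them. If $m\to\infty$ and $(\log n)/m\to v\in(0,\infty]$, then*

$$\varepsilon^*(m,n)=(K_k+o(1))\,C_ga_k\Big(\frac{\sigma}{sm}\Big)^k,\qquad s=H^{-1}(\min\{v,\log4\}).$$

*Stochastic gradient descent with (1) attains this value.*

The smoothness used by He and Kasiviswanathan [2023] is the case $k=4$. There an inner batch of order $\varepsilon^{-1/4}$ is necessary and sufficient, although this size requires exponentially many contexts. For analytic losses the optimal batch is logarithmic, and the number of contexts becomes polynomial.

**Theorem 4 (Sharp threshold for the inner batch).** *Suppose Assumptions 1 and 2 hold. Suppose $\nabla f_\xi$ is holomorphic on the tube of radius $R$ and bounded on each smaller tube, uniformly in $\xi$. Put $\tau_*=\operatorname{arcsinh}(R/\sigma)$ and fix $\gamma>0$. The following hold for small $\varepsilon$, with constants that may depend on $p$ but not on $d$.*

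1. *With $m=\lceil(1+\gamma)\tau_*^{-1}\log(1/\varepsilon)\rceil$, an $\varepsilon$-stationary point can be found from $\varepsilon^{-O(1)}$ contexts.*
2. *With $m\le\tau_*^{-1}\log(1/\varepsilon)-C$, no number of contexts suffices. This holds already for $p=d=1$ and $f_\xi(y)=\frac{2R}\pi\log\cosh\frac{\pi y}{2R}$.*
3. *With $m=O((1+\sigma^2/R^2)\log(1/\varepsilon))$, $O(\varepsilon^{-3})$ contexts suffice.*

The operator in part 3 is an explicit Taylor estimator. It gives total sample complexity $O(\varepsilon^{-3}\log(1/\varepsilon))$ without any moment beyond the second.

## 4 Applications

We evaluate the bounds on the examples of He and Kasiviswanathan [2023]. Here $\sigma$ bounds the noise at the current iterate, and each bias is the worst case over $\mathcal P_\sigma$.

**Invariant logistic regression.** The derivative of the logistic loss is an affine function of $\tanh(y/2)$. Theorem 2 applies with $R=\pi$, so the least bias is $e^{-m\operatorname{arcsinh}(\pi/\sigma)+o(m)}$.

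**Instrumental variable regression.** The derivative of the log-cosh loss is a translate of $\tanh$. The least bias is $e^{-m\operatorname{arcsinh}(\pi/(2\sigma))+o(m)}$.

**Nonsmooth functions.** That paper also tests extrapolation on the ReLU and on a quadratic perturbed by a triangle wave of period 2 and amplitude 1. Corollary 1 settles the ReLU. The triangle wave has $A_\omega=1$ for $\omega<\pi$. Its least bias is therefore at least $1-Ce^{-c_0m}$ whenever $(1+\gamma)m<\pi\sigma$. For large $\sigma$, every method has a burn-in of about $\pi\sigma$ samples on this function.

## 5 Concluding Remarks

The ratio $m/\sigma$ determines what an inner batch can debias. Assuming higher moments does not improve this limit, since bounded two-point noise already attains it. We have not determined the analogue of Theorem 1 for $p>1$, or the exact number of contexts needed near the threshold of Theorem 4. The sharp operators also rest on an existence theorem with large constants, and a practical construction would be valuable.

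## A Missing Details from Section 1: Other Related Work

**CSO.** Multilevel Monte Carlo removes bias at small average cost [Blanchet and Glynn, 2015; Şen et al., 2026], and has been combined with variance reduction [Hu et al., 2024]. Its largest inner batches are polynomial in $1/\varepsilon$ or unbounded. The contribution of Theorem 4(3) is the logarithmic cap under a variance bound alone. The exponent 3 is not new.

**Coins.** The link between bias and polynomial approximation is standard for binomial data [Jiao and Han, 2020]. The closest statistical results are those of Tian et al. [2017] and Vinayak et al. [2019]. They learn the distribution of the biases of $n$ coins from $m$ tosses each, at Wasserstein rates $1/m$ and $1/\sqrt{m\log n}$ in the respective regimes. For a coin with no variance budget, the constants of Corollary 1 are those in the limit theorems of Bernstein and Nikolskii [Timan, 1963]. Lower bounds from priors with matching moments follow Lepski et al. [1999] and Cai and Low [2011]. What is new here is that the constants for coins are attained on all of $\mathcal P_\sigma$, at every exponential budget.

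**Taylor estimators.** Expanding at a pilot estimate and replacing powers by products of independent samples is a known device [Blanchet et al., 2015; Koltchinskii and Li, 2023; Chopin et al., 2024]. We use it for the tails in Algorithm 1 and in Theorem 4(3).

**Complex approximation.** Lemma 2 adapts Bloom's $\bar\partial$ proof of the Bernstein–Walsh–Siciak theorem; see Levenberg [2006]. The new ingredient is the weight supplied by Lemma 1.

## B Missing Details from Section 2

By scaling, we take $\sigma=1$ throughout this appendix.

### B.1 Classical Facts

Facts F1–F4 can be found in Akhiezer [1956] and Timan [1963].

**F1 (Bernstein).** If $b$ has exponential type at most $\omega$ and $|b|\le M$ on $\mathbb R$, then $|b^{(j)}(z)|\le M\omega^je^{\omega|\operatorname{Im}z|}$.

**F2 (Akhiezer).** If $q$ is real on $\mathbb R$ and holomorphic with $|q|\le M$ for $|\operatorname{Im}z|<R$, then $A_\omega(q)\le\frac8\pi Me^{-\omega R}$.

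**F3 (Favard, Akhiezer, Krein).** If $|q^{(k)}|\le a$, then a linear approximation method gives $A_\omega(q)\le K_ka\omega^{-k}$. Let $\phi$ be the Euler spline, the $k$-fold periodic antiderivative of $\operatorname{sign}\sin\omega y$ with mean zero. Then $\|\phi^{(j)}\|_\infty=K_{k-j}\omega^{j-k}$, and $A_{\omega'}(\phi)=\|\phi\|_\infty$ for $\omega'<\omega$. The last identity also holds for $\cos\omega y$.

**F4 (Bernstein).** $A_\omega(|y|)=\beta_*/\omega$, where $\beta_*=0.2801\ldots$ [Varga and Carpenter, 1985].

**F5 (Baran; see Klimek, 1991, §5.4).** The function $\operatorname{arccosh}\|P\|_1$ is plurisubharmonic on $\{P\in\mathbb C^N:\sum_iP_i=1\}$. It is the extremal function of the real simplex.

**F6 (Hörmander, 1990, Theorem 4.4.2).** Let $\Phi$ be plurisubharmonic on $\mathbb C^N$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\Phi}<\infty$. Then $\bar\partial w=g$ has a solution with

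$$\int|w|^2e^{-\Phi}(1+\|z\|^2)^{-2}\le\int|g|^2e^{-\Phi}.$$

### B.2 Noise on a Finite Set

Fix $\mathcal X=\{x_1,\dots,x_N\}\subset\mathbb R^p$ of diameter $D>0$, and fix $\bar\sigma\ge1$. Put $k_{ij}=\|x_i-x_j\|^2/(2\bar\sigma^2)$. On $\mathcal H=\{P\in\mathbb C^N:\sum_iP_i=1\}$, define $\mu(P)=\sum_iP_ix_i$ and

$$t(P)=\operatorname{arccosh}\|P\|_1,\qquad\psi(P)=\tfrac12\operatorname{arccosh}\Big(\sum_{i,j}k_{ij}|P_iP_j|+\Big|1-\sum_{i,j}k_{ij}P_iP_j\Big|\Big).$$

Both functions are continuous and plurisubharmonic. For $\psi$, compose F5 with the polynomial map $P\mapsto((k_{ij}P_iP_j)_{i,j},\,1-\sum k_{ij}P_iP_j)$. Both vanish at every probability vector of variance at most $\bar\sigma^2$.

**Lemma 1 (Imaginary part of the mean).** *For all $P\in\mathcal H$,*

$$\|\operatorname{Im}\mu(P)\|\le\bar\sigma\cosh\psi(P)\,\tanh t(P),\qquad\psi(P)\le t(P)+\log(1+2D).$$

**Proof.** Write $P_j=(u_j+\mathrm iv_j)^2$ with real $u_j,v_j$. Since $\sum P_j=1$, we have $\|u\|^2-\|v\|^2=1$ and $\langle u,v\rangle=0$. Hence

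$$\cosh t=\|u\|^2+\|v\|^2,\qquad\sinh t=2\|u\|\|v\|.$$

The first claim is trivial if $v=0$. Otherwise, let $\hat u,\hat v$ be the normalized vectors and put $\zeta=\sum_j\hat u_j\hat v_jx_j$. Then $\operatorname{Im}\mu=\zeta\sinh t$.

For $a\in\mathbb R^N$, let $W(a)=\frac12\sum_{i,j}a_ia_j\|x_i-x_j\|^2$. Products of vectors below are coordinatewise. Because $\sum\hat u_j\hat v_j=0$, expanding the square gives $W(\hat u\hat v)=-\|\zeta\|^2$.

For the same reason, $\zeta=\sum_j\hat v_j\hat u_j(x_j-c)$ for every $c$. Cauchy–Schwarz gives

$$\|\zeta\|^2\le\min_c\sum_j\hat u_j^2\|x_j-c\|^2=W(\hat u^2).$$

Likewise, $\|\zeta\|^2\le W(\hat v^2)$.

Now use $1+|1-z|\ge\operatorname{Re}z$ and $|P_iP_j|+\operatorname{Re}(P_iP_j)=2(u_iu_j-v_iv_j)^2$:

$$\begin{aligned}
2\cosh^2\psi=1+\cosh2\psi&\ge2\sum_{i,j}k_{ij}(u_iu_j-v_iv_j)^2\\
&=\frac2{\bar\sigma^2}\big(W(u^2)+W(v^2)-2W(uv)\big)\\
&\ge\frac2{\bar\sigma^2}\|\zeta\|^2\big(\|u\|^2+\|v\|^2\big)^2.
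\end{aligned}$$

Thus $\|\zeta\|\cosh t\le\bar\sigma\cosh\psi$, which proves the first claim.

For the second, $\cosh2\psi\le1+D^2\cosh^2t$ implies $\sinh\psi\le D\cosh t$. Hence $e^\psi\le1+2\sinh\psi\le(1+2D)e^t$. ∎

We will use the identity

$$\sup_{t\ge0}\,(st-\log\cosh t)=H(s)/2.\tag{2}$$

For $s<1$, the supremum is attained at $t=\operatorname{arctanh}s$.

**Lemma 2 (Bias and size on a finite set).** *Fix $s,\theta\in(0,1]$ and $0<\kappa<\tau$, and put $\rho=\bar\sigma\cosh(\tau/\theta)\tanh\tau$. Let $q$ be real on $\mathbb R^p$ and holomorphic with $|q|\le1$ on the tube of radius $\rho$. For every $m_0$ there is $S:\mathcal X^{m_0}\to\mathbb R$ such that, for all laws on $\mathcal X$ of variance at most $\bar\sigma^2$,*

$$|\mathbb ES-q(\mu)|\le\mathsf b:=Ce^{-sm_0(\tau-\kappa)},\qquad|S|\le\mathsf S:=Ce^{m_0(H(s)/2+\theta\log(1+2D)+\kappa)}.$$

*The constant $C$ does not depend on $q$ or $m_0$.*

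**Proof.** Put $r=sm_0$. We may assume $r\ge2$, since otherwise $S=0$ works. Let $\varphi=\max\{t,\theta\psi\}$ and $\ell=\theta\log(1+2D)$. The function $\varphi$ is plurisubharmonic, and $t\le\varphi\le t+\ell$. By Lemma 1, $q\circ\mu$ is holomorphic and bounded by 1 on the bounded open set $\Omega=\{\varphi<\tau\}$.

*A polynomial.* Fix a smooth cutoff $0\le\chi\le1$ that is compactly supported in $\Omega$ and equals 1 near $\{\varphi\le\tau-\kappa/2\}$. Apply F6 on $\mathcal H\cong\mathbb C^{N-1}$ with $\Phi=2(r-2)\varphi$ and $g=(q\circ\mu)\bar\partial\chi$. Since $1+\|P\|^2\le Ce^{2\varphi}$, the solution satisfies

$$\int|w|^2e^{-2r\varphi}\le Ce^{-2r(\tau-\kappa/2)}.$$

The function $Q=\chi\cdot(q\circ\mu)-w$ is entire.

Choose a radius so small that $t$ varies by at most $\kappa/2$ on every ball of that radius, and $\varphi\le\kappa/2$ on such balls centered in $\{\varphi=0\}$. On the latter balls, $w=q\circ\mu-Q$ is holomorphic. The mean value inequality gives

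$$|Q-q\circ\mu|\le Ce^{-r(\tau-\kappa)}\quad\text{on }\{\varphi=0\}.$$

The same inequality, applied to $Q$ on an arbitrary ball, gives $|Q(P)|\le Ce^{r(t(P)+\ell+\kappa/2)}$. By (2),

$$|Q(P)|\le\Lambda\|P\|_1^{m_0},\qquad\Lambda=Ce^{m_0(H(s)/2+\ell+\kappa/2)}.\tag{3}$$

In particular, $Q$ is a polynomial of degree at most $m_0$.

*An estimator.* Extend $Q$ to a homogeneous polynomial of degree $m_0$ on $\mathbb C^N$. Bound (3) persists by scaling and continuity. Write

$$Q(P)=\sum_{|a|=m_0}\binom{m_0}{a}S(a)P^a.$$

If $a$ is the vector of sample counts under a law $P$, then $\mathbb ES(a)=Q(P)$. Cauchy's estimate on the torus $|P_i|=a_i/m_0$ gives

$$|S(a)|\binom{m_0}a\prod_i(a_i/m_0)^{a_i}\le\Lambda.$$

The factor multiplying $|S(a)|$ is the largest probability in a multinomial law with at most $(m_0+1)^N$ outcomes. Hence $|S(a)|\le\Lambda(m_0+1)^N\le\mathsf S$. Finally, take the real part of $S$. ∎

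The proof uses $q$ only on the bounded set $\mu(\Omega)$. Choosing the solution $w$ of least weighted norm makes $S$ linear and continuous in $q$.

### B.3 Bias and Variance of Algorithm 1

If the median of $4J-1$ scalar samples is farther than $y$ from their mean $\mu$, then so are at least $2J$ of the samples. By Chebyshev's inequality and a union bound, this has probability at most $(2/y)^{4J}$. Integrating gives

$$\mathbb E|\mathrm{median}-\mu|^{2J}\le2\cdot4^J\le8^J.\tag{4}$$

The rounded pilot therefore satisfies $\|1+(c_l-\mu_l)^2\|_{L^J}\le17$ in each coordinate.

Clipping is 1-Lipschitz and so cannot increase variance. For *every* value of $c$, the rounded samples thus have variance at most $\bar\sigma^2=1+ph^2/4$. After translation by $c$, they lie in a fixed grid of diameter $D=2L\sqrt p$. Step 3 applies Lemma 2 on this grid, with each $q_\alpha$ rescaled by its bound.

**Lemma 3.** *If $|q_\alpha|\le M_{|\alpha|}$ on the tube of radius $\rho$, then for every law in $\mathcal P_1$,*

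$$|\mathbb ET-q(\mu)|\le\mathsf b\sum_{j<J}M_j\Big(\frac{5p}L\Big)^j+M_J\Big(\frac{5p}L\Big)^J,\qquad\|T\|_{L^2}\le\mathsf S\sum_{j<J}M_j(5p)^j.$$

**Proof.** Given $c$, the mean excess is $\mathbf e=\mu-\nu$. Since $(y-L)_+\le y^2/(4L)$, we have

$$|\mathbf e_l|\le\frac{1+(c_l-\mu_l)^2}{4L}.$$

Hence $\mathbb E\|\mathbf e\|_1^j\le(5p/L)^j$ for $j\le J$.

Given $c$, the variables $S_\alpha$ and $\Pi_\alpha$ are independent, and $\mathbb E[\Pi_\alpha\mid c]=\mathbf e^\alpha$. So $\mathbb E[T\mid c]$ differs from $\sum_{|\alpha|<J}q_\alpha(\nu)\mathbf e^\alpha$ by at most $\mathsf b\sum_{j<J}M_j\|\mathbf e\|_1^j$. By Taylor's theorem, that sum differs from $q(\mu)$ by at most $M_J\|\mathbf e\|_1^J$. Taking expectations proves the first bound.

For the second, coordinate $l$ of an excess has conditional second moment at most $1+(c_l-\mu_l)^2$. Hölder's inequality gives $\mathbb E\Pi_\alpha^2\le17^{|\alpha|}$. There are at most $p^j$ multi-indices of order $j$, and the triangle inequality finishes the proof. ∎

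In the next two subsections, $J=\lceil\beta m\rceil$ for a small constant $\beta$. Then $m_0\ge(1-5\beta)m-5$. Bounded values of $m$ are covered by taking $T=0$ and enlarging $C$.

### B.4 Proof of Theorem 1

**Upper bound.** Let $\omega=(s-\gamma)m$. Choose $b$ of type at most $\omega$ with $\|q-b\|_\infty\le A_\omega(q)+e^{-m}$. Then $|b|\le3$ on $\mathbb R$. Apply Algorithm 1 to $b$, using $s'=s-\gamma/2$ in Lemma 2.

By F1, we may take $M_j=3e^{\omega\rho}m^j/j!$. We have $m^J/J!\le(e/\beta)^J$ and

$$\sum_{j<J}\frac{(5m)^j}{j!}\le(5/\beta)^{\beta m}\sum_{j\ge0}\frac{(\beta m)^j}{j!}=(5e/\beta)^{\beta m}.$$

For $L>5e/\beta$, Lemma 3 therefore gives

$$|\mathbb ET-b(\mu)|\le C(e^{mE_1}+e^{mE_2}),\qquad\|T\|_{L^2}\le Ce^{mE_3},$$

where

$$\begin{aligned}
E_1&=(s-\gamma)\rho-(1-5\beta)s'(\tau-\kappa)+5/L,\\
E_2&=\rho+\beta\log\big(5e/(\beta L)\big),\\
E_3&=\rho+H(s')/2+\theta\log(1+4L)+\kappa+\beta\log(5e/\beta).
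\end{aligned}$$

First choose $\beta$ and $h$ so small that

$$\bar\sigma(s-\gamma)<(1-5\beta)s',\qquad2\beta\log(5e/\beta)<H(s)-H(s').$$

Then set $\theta=L^{-1/4}$, $\tau=L^{-1/2}$ and $\kappa=1/L$. As $L\to\infty$, we have $\rho=(1+o(1))\bar\sigma\tau$ and $1/L=o(\tau)$. A large fixed $L$ thus gives $E_1<0$, $E_2<0$ and $E_3<H(s)/2$. This proves the upper bound.

**Lower bound.** For each $c$, consider the least bias over laws on $\{c-1,c+1\}$, subject to the second-moment budget on those laws. When $s=1$, impose no budget. Let $B$ be the supremum of these values over $c$.

For each $c$, choose an admissible operator $T_c$ with bias at most $\min\{1,B+e^{-m}\}$. Its expectation under $P_z=(\frac{1-z}2,\frac{1+z}2)$ is a polynomial $Q_c(z)$ of degree at most $m$. On $[-1,1]$ we have $|Q_c|\le2$.

The function $\mathcal G(z)=\operatorname{arccosh}\|P_z\|_1$ is the Green function of the complement of $[-1,1]$. The maximum principle gives $|Q_c|\le2e^{m\mathcal G}$ everywhere.

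If $s<1$, apply the budget to the law $|P_z|/\|P_z\|_1$. This gives

$$|Q_c(z)|\le e^{mH(s)/2}\cosh^m\mathcal G(z).$$

By (2), the right side equals $e^{ms\mathcal G}$ on the ellipse $\mathcal G=\operatorname{arctanh}s$. Apply the maximum principle to $\log|Q_c|-ms\mathcal G$ between the interval and the ellipse. It shows that $|Q_c|\le2e^{ms\mathcal G}$ inside the ellipse.

Near zero, $\mathcal G(z)=|\operatorname{Im}\arcsin z|=|\operatorname{Im}z|+O(|z|^3)$. Everywhere, $\mathcal G(z)\le\log(1+2|z|)$. So for each $s\le1$ there is $\lambda=\lambda(s)>0$ with

$$|Q_c(z)|\le2\exp\big(m(s|\operatorname{Im}z|+\lambda|z|^2/2)\big)\qquad(z\in\mathbb C).\tag{5}$$

Join these polynomials with Gaussian windows:

$$\tilde q(z)=\sqrt{\frac{\lambda}{\pi m}}\sum_{c\in\mathbb Z/m}Q_c(z-c)\,e^{-\lambda m(z-c)^2}.$$

For real $z$, Poisson summation shows that the weights sum to $1+O(e^{-\pi^2m/\lambda})$. By (5), the terms with $|z-c|>1$ contribute $O(e^{-\lambda m/4})$, as do their weights. Therefore

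$$\|\tilde q-q\|_\infty\le B+Ce^{-c_0m}.$$

Also by (5), $\tilde q$ is entire and $|\tilde q(x+\mathrm iy)|\le Ce^{m(s|y|+3\lambda y^2/2)}$. Apply F2 with $R=\gamma/(3\lambda)$ to get $A_{(s+\gamma)m}(\tilde q)\le Ce^{-\gamma mR/2}$. It follows that $A_{(s+\gamma)m}(q)\le B+Ce^{-c_0m}$, which proves all the lower bounds. ∎

### B.5 Proof of Theorem 2

**Upper bound.** Take $s=\theta=1$ in Lemma 2, so that $\rho=\bar\sigma\sinh\tau$. Choose $h,\beta,\kappa$ small and $\tau$ close to $\tau_*$, so that

$$\rho<R,\qquad(1-5\beta)(\tau-\kappa)\ge\tau_*-\gamma.$$

Cauchy's estimates allow $M_j=MU^j$, with $M$ and $U$ independent of $L$. Choose $L$ with $5pU/L\le\min\{1/2,e^{-\tau_*/\beta}\}$. Lemma 3 then gives both the bias bound and the second-moment bound.

**Lower bound.** It suffices to take $p=1$. Let $r\in\{m+1,m+2\}$ be odd, and let $X=\cos(2\pi I/r)$ with $I$ uniform on $\{1,\dots,r\}$. The odd moments of $X$ of order below $r$ vanish. So $m$ tosses of a $\pm1$ coin have the same joint law whether its mean is drawn as $X$ or as $-X$. Since $q$ is odd, $B_m(q)\ge|\mathbb Eq(X)|$.

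Taking real parts in the geometric series for $1/(2\cosh(t-\mathrm i\vartheta))$ gives, for $t>0$,

$$\frac{2\cos\vartheta}{\cos^2\vartheta+\sinh^2t}=\frac4{\cosh t}\sum_{j\ge1\text{ odd}}(-1)^{(j-1)/2}e^{-jt}\cos j\vartheta.$$

Averaging over $\vartheta=2\pi I/r$ keeps only the multiples of $r$. Thus

$$\mathbb E\frac{2X}{X^2+\sinh^2t}=\frac{2(-1)^{(r-1)/2}}{\cosh t\,\cosh rt}.$$

Now use the expansion

$$q(y)=\frac{2R}\pi\sum_{l\ge1}\frac{2y}{y^2+(2l-1)^2R^2}.$$

All its terms contribute to $\mathbb Eq(X)$ with the same sign. Keeping the first gives

$$|\mathbb Eq(X)|\ge\frac{4\tanh\tau_*}{\pi\cosh r\tau_*}\ge c_0e^{-m\tau_*}.\tag{6}$$

This proves the lower bound. ∎

### B.6 Proof of Corollary 1

For the first claim, combine Theorem 1 for $s=1$ with F3. In the lower bound, use $a_k$ times the Euler spline of frequency $(1+2\gamma)m$. Then let $\gamma\to0$.

For the ReLU $q$, let $b$ be its convolution with a real Schwartz function of integral 1 and spectrum in $[-1,1]$. Then $q-b$ is bounded, and $b'$ is bounded on every strip.

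The upper-bound proof of Theorem 2 gives $B_m(b)\le Ce^{-m}$, with one change. For $\alpha=0$, apply Lemma 2 to $b-b(c)$, which is uniformly bounded on the set that the lemma uses, and add $b(c)$ back.

Since $B_m$ is a seminorm, $|B_m(q)-B_m(q-b)|\le Ce^{-m}$. For $\omega\ge1$, F4 gives $A_\omega(q-b)=A_\omega(q)=\beta_*/(2\omega)$. Theorem 1, applied to a multiple of $q-b$, completes the proof. ∎

## C Stationary Point Proofs from Section 3

### C.1 Upper Bounds in Theorems 3 and 4(1)

The objective is $L_F$-smooth with $L_F=L_gC_f+C_g^2L_f$. The linear choices in F3 and Lemma 2 make $T_\xi$ measurable in $\xi$. Since $\eta_m$ is conditionally independent of the other samples, the bias of (1) is at most $C_g$ times the largest bias of $T_\xi$.

Suppose $\|\mathbb EG-\nabla F\|\le b$ and $\mathbb E\|G\|^2\le V$. A step $x^+=x-\lambda G(x)$ satisfies

$$\mathbb EF(x^+)\le F(x)-\tfrac\lambda2\|\nabla F(x)\|^2+\tfrac\lambda2b^2+\tfrac12L_F\lambda^2V.$$

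Sum over $n$ steps from $x=0$ and optimize $\lambda$. A uniformly chosen iterate satisfies

$$\mathbb E\|\nabla F(\hat x)\|^2\le b^2+2\sqrt{2\Delta L_FV/n}.\tag{7}$$

For Theorem 3, apply Theorem 1 to $f'_\xi/C_f$ with $s-\gamma$ in place of $s$. Then $V\le Ce^{mH(s-\gamma)}$, so $V/n$ is exponentially small. By F3,

$$b\le K_kC_ga_k\Big(\frac{\sigma}{(s-2\gamma)(m-1)}\Big)^k+Ce^{-c_0m}.$$

Insert these bounds in (7) and let $\gamma\to0$.

For Theorem 4(1), apply Theorem 2 with a sufficiently small slack. It gives $b\le\varepsilon/2$ and $V\le Ce^{Cm}=\varepsilon^{-O(1)}$. By (7), $n=O(V\varepsilon^{-4})$ contexts suffice. ∎

### C.2 Lower Bound in Theorem 3

Rescale so that $\sigma=1$, and fix a small $\gamma>0$. If $s<1$, put $s_1=s+\gamma<1$ and $\Lambda=e^{mH(s_1)/2}$. If $s=1$, put $s_1=1$ and $\Lambda=\infty$. Let $\phi$ be the Euler spline of frequency $(s_1+2\gamma)m$.

**Two priors.** By Theorem 1 and F3, we may translate $\phi$ so that the following holds for large $m$. Every operator with $|T|\le\Lambda$ has worst-case bias at least $(1-\gamma)\|\phi\|_\infty$ over the coins $P_z$ on $\{\pm1\}$.

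The minimax theorem, or Hahn–Banach if $\Lambda=\infty$, gives a signed measure $\varpi$ on $[-1,1]$ of total variation at most 1 with

$$\int\phi\,d\varpi\ge(1-\gamma)\|\phi\|_\infty,\qquad\Big\|\int P_z^{\otimes m}d\varpi(z)\Big\|_1\le1/\Lambda.$$

In particular, the masses of its positive and negative parts $\varpi_\pm$ differ by at most $1/\Lambda$. Define

$$\pi_\pm=2(1-\gamma)\varpi_\pm+w_\pm\operatorname{Unif}[-1,1],$$

with $w_\pm$ chosen to make these probability measures. For large $m$, we have $w_\pm\ge\gamma/2$ and $|w_+-w_-|\le2/\Lambda$.

Let a context be a coin whose mean is drawn from $\pi_\pm$. The number of heads in $m$ tosses is sufficient. Its two laws differ by at most $4/\Lambda$ in $\ell_1$. Because of the uniform component, each count has probability at least $\gamma/(2(m+1))$. The $\chi^2$ divergence for one context is therefore at most

$$\frac{32(m+1)}{\gamma\Lambda^2}=o(1/n).$$

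So the two laws of the whole data set have total variation distance $o(1)$.

**Two objectives.** It suffices to take $d=1$. Let $g_\eta(x)=C_gx+\eta$, where $\eta$ is the toss. Fix a smooth nondecreasing $\Gamma$ with compactly supported derivative and $\Gamma(y)=y$ on $[-2,2]$. Give every context the outer function defined by

$$f'=\lambda_0\Gamma+(1-\gamma)a_k\phi-c_1.$$

Choose $c_1$ so that the two objectives satisfy $F'_\pm(0)=\pm C_gD$ for some $D$. The means of $\pi_\pm$ differ by $O(1/\Lambda)$. Hence $D=o(1)$ and

$$D\ge(1-\gamma)^3a_k\|\phi\|_\infty-O(1/\Lambda).$$

Since $k\ge2$, both $\|\phi\|_\infty$ and $\|\phi'\|_\infty$ tend to zero. For a small fixed $\lambda_0>0$ and large $m$, the function $f$ thus meets all the derivative bounds.

Put $y=C_gx$. Uniformly for $|y|\le1$,

$$F_\pm'(x)/C_g=\pm D+(\lambda_0+o(1))y.$$

For $|y|>1$, this quantity has the sign of $y$ and modulus at least $\lambda_0-o(1)$. It follows that $F_\pm(0)-\inf F_\pm=o(1)$, so Assumption 1 holds. It also follows that

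$$\tfrac12\big(F_+'(x)^2+F_-'(x)^2\big)\ge(1-o(1))C_g^2D^2\quad\text{for every }x.$$

Integrate this against the common part of the two output laws, which has mass $1-o(1)$. On one of the two instances, $\mathbb EF'(\hat x)^2\ge(1-o(1))C_g^2D^2$. Finally, use $\|\phi\|_\infty=K_k((s_1+2\gamma)m)^{-k}$ and let $\gamma\to0$. ∎

### C.3 Proof of Theorem 4(2)

Let $g_\eta(x)=x+\eta$, where $\eta\in\{\pm\sigma\}$ has conditional mean $\sigma X$ in one instance and $-\sigma X$ in the other. Here $X$ is as in Appendix B.5. The data have the same law in both instances, for any number of contexts.

The derivatives $F'_\pm$ are increasing. By (6), their values at zero have opposite signs and modulus at least $c_0e^{-m\tau_*}$. Hence at every $x$, at least one of them has modulus at least $c_0e^{-m\tau_*}$. On one of the instances, $\mathbb EF'(\hat x)^2\ge c_0^2e^{-2m\tau_*}/2$. This exceeds $\varepsilon^2$ under the stated condition on $m$. ∎

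### C.4 Proof of Theorem 4(3)

**Bias and variance.** Let $q$ be a coordinate of $\nabla f_\xi$. Cauchy's estimates give $|q_\alpha|\le MU^{|\alpha|}$ on $\mathbb R^p$, with $U=2\sqrt p/R$. Group the samples into block means of size $\lceil(6pU\sigma)^2\rceil$. Their variance bound $\sigma_0^2$ satisfies $3pU\sigma_0\le1/2$.

Let $c$ be the unrounded coordinatewise median of $4J-1$ block means. Form $\Pi_\alpha$ as in Algorithm 1, using $J$ fresh block means minus $c$ in place of the excesses. Put

$$T=\sum_{|\alpha|<J}q_\alpha(c)\Pi_\alpha.$$

By (4) and Hölder's inequality, a product of $j\le J$ such factors has $L^2$ norm at most $(3\sigma_0)^j$. So $\|T\|_{L^2}\le2M$. Taylor's theorem gives

$$|\mathbb ET-q(\mu)|\le M\,\mathbb E(U\|c-\mu\|_1)^J\le M2^{-J}.$$

**Mean-square smoothness.** Move $x$ along a segment at unit speed, keeping the sampled functions fixed. Each coordinate of each block mean, and of $c$, moves at speed at most $C_g$. Also, $\partial_lq_\alpha=(\alpha_l+1)q_{\alpha+e_l}$. By the product rule, the derivative of $T$ along the segment has $L^2$ norm at most

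$$MC_gpU\sum_{j\ge0}\big((j+1)2^{-j}+2j\,2^{-(j-1)}\big)=12MC_gpU.$$

Integrate along the segment. It follows that (1) satisfies

$$\mathbb E\|G(x)\|^2\le V,\qquad\mathbb E\|G(x)-G(x')\|^2\le\bar L^2\|x-x'\|^2,$$

with $V$ and $\bar L$ independent of $J$. Its bias is at most $b=C2^{-J}$.

**Convergence.** Run SpiderBoost [Wang et al., 2019] with step size $\lambda=1/(2\max\{L_F,\bar L\})$ and epochs of length $B$. At the start of an epoch, let $G^t$ be the average of $G(x^t)$ over $B^2$ contexts. At other steps, add to $G^{t-1}$ the average of $G(x^t)-G(x^{t-1})$ over $B$ fresh contexts.

Write $\bar G(x)=\mathbb EG(x)$. Within an epoch, $G^t-\bar G(x^t)$ is a martingale. Over $N$ steps, this gives

$$\sum_t\mathbb E\|G^t-\bar G(x^t)\|^2\le\frac{NV}{B^2}+\bar L^2\lambda^2\sum_t\mathbb E\|G^t\|^2.$$

Smoothness of $F$ gives

$$F(x^{t+1})\le F(x^t)-\tfrac\lambda2\|\nabla F(x^t)\|^2-\tfrac\lambda4\|G^t\|^2+\lambda\|G^t-\bar G(x^t)\|^2+\lambda b^2.$$

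Sum this inequality and use $\bar L^2\lambda^2\le1/4$. A uniformly chosen iterate satisfies

$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{2\Delta}{\lambda N}+\frac{2V}{B^2}+2b^2.$$

The right side is at most $\varepsilon^2$ for suitable $J=O(\log(1/\varepsilon))$, $B=O(\varepsilon^{-1})$ and $N=O(\varepsilon^{-2})$. The number of contexts is at most $B^2+2NB=O(\varepsilon^{-3})$, and each uses $O((1+\sigma^2/R^2)J)$ samples. ∎
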